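# WHAT A SPECTRAL HEAD CANNOT KNOW: MINIMAX LIMITS OF EDGE CALIBRATION FOR SQUARE GAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral recommenders compute only the leading singular triples of a large matrix, and CalibCF fits the edge of the noise spectrum to this head. We determine how accurate any such fit can be when the shape of the noise is known exactly. An $n\times n$ signal of rank at most $r$ is observed in white Gaussian noise of unknown scale, and the head has width $K\ge n^\alpha$ for a fixed $\alpha\in(0,1)$. Put $\rho=(K/n)^{1/3}\log(er)$. For $1\le r\le K$, every estimator that reads only the head has worst-case relative error at least of order $r/(n\rho(1+\rho))$. If it also receives the Frobenius energy, the bound is $r/(n(1+\rho)^2)$. Explicit estimators attain both bounds when $r\le K^{1-\alpha}$. If moreover $r\ge n^\alpha$, the CalibCF regression has worst-case error of order $r/K$. In that range it can be improved from the same head by a factor of order $(n/K)\rho(1+\rho)$, and by no more.

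## 1 INTRODUCTION

A truncated SVD shows a small part of the spectrum, while classical noise estimators use most of it. CalibCF (Anonymous, 2026) addresses this gap by deriving the shape of the noise spectrum from degrees and regressing the computed singular values on that shape. Its consistency theorem assumes a fixed signal rank and a head proportional to the dimension, and gives no rate. In its experiments the number of signal directions is substantial: on Gowalla, 445 of the 2,250 computed directions are excluded from the fit. This raises a quantitative question: *how well can $K$ singular triples locate the noise edge in the presence of $r$ signal directions?*

We study the case most favorable to a scale fit, in which the noise is white and Gaussian and the template is exact. Two obstacles remain. Signal directions too weak to leave the bulk still shift it, and many of them together can imitate a change of scale. Also, a lower bound that depends on $K$ must compare the marginal laws of two heads, even when the full spectra are easy to tell apart.

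**The idea of the proof is to move the entire difference between two hypotheses into the uncomputed tail.** We choose priors on the signal under which the spectrum is close in total variation to an explicit log-gas. We then connect two such gases by a flow that fixes every computed singular value. The flow can also preserve the Frobenius energy.

For square matrices and $K\ge n^\alpha$, we obtain three results:

- **Lower bounds for head-based calibration.** They hold for all $1\le r\le K$, with or without the energy, and allow the estimator to use the singular vectors.
- **Matching estimators.** For $r\le K^{1-\alpha}$ both bounds are attained up to constants. The rates change form at $K\asymp n/\log^3(er)$.
- **The room for improving CalibCF.** For $n^\alpha\le r\le K^{1-\alpha}$ we find the order of its worst-case error, and hence its distance from the optimum.

## 2 RELATED WORK

**Noise-level estimation.** The scale of white noise can be estimated from the median singular value (Gavish & Donoho, 2017), a Kolmogorov–Smirnov fit (Shabalin & Nobel, 2013), or a regression on central quantiles (Ke et al., 2023). CalibCF moves such a regression to the head. Chételat & Wells (2014) prove a lower bound of order $1/n$ in the spiked covariance model with all data available. We know of no earlier lower bound for the noise level that depends on the head width. Appendix B.3 of the CalibCF paper gives two $31\times31$ graphs with the same head and energy but different shrinkage responses. That example suggested our second observation model.

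**Weak signals.** Matching moments of two priors is a standard route to lower bounds (Lepski et al., 1999; Cai & Low, 2011). Onatski et al. (2013) showed that the likelihood ratio of a subcritical spike is asymptotically governed by a log-determinant. Our priors make such a representation exact, after a truncation, for many spikes. We also use the low-rank determinant identity in the manner of Benaych-Georges & Nadakuditi (2012).

**Log-gases.** We borrow loop equations (Johansson, 1998), their use for fluctuation bounds without logarithmic losses (Bourgade et al., 2022), and transport between ensembles (Shcherbina, 2014; Bekerman et al., 2015). Here the two ensembles are designed so that the transport nearly vanishes on the head.

## 3 CALIBRATION FROM A HEAD

**Problem setting.** Let
$$Y=X+\sigma Z\in\mathbb R^{n\times n},\qquad \operatorname{rank}X\le r,\qquad Z_{ij}\overset{\text{iid}}{\sim}\mathcal N(0,1/n).$$
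The matrix $X$ and the scale $\sigma>0$ are otherwise arbitrary. The target is the edge $b=2\sigma$. The *head* consists of the $K$ leading singular triples of $Y$, and the *energy* is $\|Y\|_F^2$.

Write $\lambda_1\ge\dots\ge\lambda_n$ for the squared singular values and $N(x)=\#\{j:\lambda_j>x\}$. The Marchenko–Pastur law has density $p(x)/x$ on $[0,4]$, where $p(x)=\sqrt{x(4-x)}/(2\pi)$. Let $\bar F$ be its upper tail function, and define $\gamma_j$ by $n\bar F(\gamma_j)=j-\frac12$. Set
$$\eta=(K/n)^{2/3},\qquad \rho=\sqrt\eta\,\log(er),\qquad \varepsilon_{\rm H}=\frac{r}{n\rho(1+\rho)},\qquad \varepsilon_{\rm E}=\frac r{n(1+\rho)^2}.$$
Throughout, $\alpha\in(0,1)$ is fixed, $n^\alpha\le K\le n$, and $n\ge n_0(\alpha)$. Constants $c,C>0$ depend only on $\alpha$.

### 3.1 A weight that is insensitive to signal

At $\sigma=1$, a small change in $\sigma^2$ shifts $N$ by a multiple of $p$. We want a weight that detects this shift but responds weakly to a signal direction of any strength. Given $k\ge1$, expand the Jackson kernel as
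$$\Big(\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\Big)^4=\sum_{j=0}^{2k}A_j\cos^{2j}(\vartheta/2).$$
Let $B$ be the probability density on $[1,2]$ proportional to $((\zeta-1)(2-\zeta))^{2k+3}$. Define
$$\varphi(\zeta)=\sum_{j=0}^{2k}A_j\frac{(-\zeta)^jB^{(j)}(\zeta)}{j!},\qquad f(x)=\frac{\varphi((4-x)/\eta)}{\eta\,p(x)}.\tag{1}$$
The weight $f$ is $C^2$ and is supported in $[4-2\eta,4-\eta]$.

### 3.2 From the weight to an edge

One quantile gives a pilot scale, and one weighted correction refines it.

> **Algorithm 1.** Input: the head, the rank bound $r$, and optionally the energy.
> 1. Form $f$ by Eq. (1) with $k=\lceil c_\alpha\log(er)\rceil$, for a small constant $c_\alpha$.
> 2. Set $\tilde\sigma^2=\lambda_J/\gamma_J$, where $J=\lceil K/2\rceil$.
> 3. Set $\hat\sigma^2=\tilde\sigma^2\big(1+\int f(x)\,[\,n^{-1}\min\{N(\tilde\sigma^2x),K\}-\bar F(x)\,]\,dx\big)$.
> 4. If the energy is given and $\rho\le1$, use $\hat\sigma^2=(\|Y\|_F^2-\sum_{j\le r}\lambda_j)/n$ instead.
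> 5. Return $\hat b=2\sqrt{\max\{\hat\sigma^2,0\}}$.

## 4 UNDERSTANDING THE LIMITS OF CALIBRATION

We state the lower bound, show that it is attained, and compare it with CalibCF. The proofs are in Appendix A.

**The head width limits every estimator.**

**Theorem 1 (Lower bound).** *Let $1\le r\le K$. Every estimator $\hat b$ that is a function of the head satisfies*
$$\sup_{X,\sigma}\ \mathbb P\big(|\hat b/b-1|\ge c\,\varepsilon_{\rm H}\big)\ge\tfrac14 .$$
*For functions of the head and the energy, the same holds with $\varepsilon_{\rm E}$.*

**Both bounds are sharp.**

**Theorem 2 (Upper bound).** *Let $1\le r\le K^{1-\alpha}$. For every $X$ and $\sigma$, Algorithm 1 satisfies $|\hat b/b-1|\le C\varepsilon_{\rm H}$ with probability at least $0.99$. Given the energy, the same holds with $\varepsilon_{\rm E}$.*

**Quantile regression does not reach them.** With the exact template and exclusion count $r'$, CalibCF computes
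$$\hat b^2=4\,\frac{\sum_{j=r'+6}^{K_b}\gamma_{j-r'}\lambda_j}{\sum_{j=r'+6}^{K_b}\gamma_{j-r'}^2},\qquad K_b=K-\operatorname{round}(0.15K),$$
and alternates this with $r'\leftarrow N((1.02\hat b)^2)$. We let it start from the true edge.

**Theorem 3 (Error of CalibCF).** *Let $n^\alpha\le r\le K^{1-\alpha}$. For every $X$, with probability $1-o(1)$, every fitted value satisfies $|\hat b/b-1|\le Cr/K$. For some $X$, with probability $1-o(1)$, every fitted value satisfies $\hat b/b-1\ge cr/K$.*

Table 1: Order of the worst-case relative error for $n^\alpha\le r\le K^{1-\alpha}$.

| Estimator | $K\le n/\log^3r$ | $K\ge n/\log^3r$ |
|---|---|---|
| CalibCF | $r/K$ | $r/K$ |
| Optimal, head only | $r/(n^{2/3}K^{1/3}\log r)$ | $r/(n^{1/3}K^{2/3}\log^2r)$ |
| Optimal, head and energy | $r/n$ | $r/(n^{1/3}K^{2/3}\log^2r)$ |

For $K=n^{1/2}$ and $r=n^{1/4}$, the three errors are $n^{-1/4}$, $n^{-7/12}/\log n$ and $n^{-3/4}$. In the left column, widening the head gains at most a constant factor once the energy is known. In the right column, the energy gains at most a constant factor.

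The CalibCF paper targets the realized edge $\sigma\|Z\|$, whose relative distance from $b$ is at most $n^{-2/3+o(1)}$ with high probability. Each rate therefore also applies to that target whenever it exceeds $n^{-2/3}$ by a power of $n$.

## 5 CONCLUSION

For square matrices with white Gaussian noise, $K\ge n^\alpha$ and $r\le K^{1-\alpha}$, the accuracy of edge calibration from a head is determined up to constants. For $K^{1-\alpha}<r\le K$ we prove only the lower bounds. We do not treat rectangular matrices, or Bernoulli graphs, whose degrees carry further information about the scale. The results are asymptotic and make no claim about recommendation accuracy.

## REFERENCES

R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.*, 2015.

O. Ajanki, L. Erdős, T. Krüger. Local semicircle law with imprimitive variance matrix. *Electron. Commun. Probab.*, 2014. arXiv:1311.2016.

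Anonymous. CalibCF: The graph knows where to cut. Submission to ICLR 2027, 2026.

F. Bekerman, A. Figalli, A. Guionnet. Transport maps for β-matrix models and universality. *Comm. Math. Phys.*, 2015.

F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.

A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 2014. arXiv:1308.5729.

P. Bourgade, K. Mody, M. Pain. Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.*, 2022.

T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

D. Chételat, M. T. Wells. Noise estimation in the spiked covariance model. arXiv:1408.6440, 2014.

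M. Gavish, D. L. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory*, 2017.

K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 1998.

S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 1980.

Z. T. Ke, Y. Ma, X. Lin. Estimation of the number of spiked eigenvalues in a covariance matrix by bulk eigenvalue matching analysis. *J. Amer. Statist. Assoc.*, 2023. arXiv:2006.00436.

O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

A. Onatski, M. J. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 2013.

A. Shabalin, A. Nobel. Reconstruction of a low-rank matrix in the presence of Gaussian noise. *J. Multivariate Anal.*, 2013.

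M. Shcherbina. Change of variables as a method to study general β-models: bulk universality. *J. Math. Phys.*, 2014.

## A PROOFS

### A.1 Notation and tools

Put $\delta=r/K$ and $L=n^{\alpha^2/10}$. Note that $n\eta^{3/2}=K$ and $L^2=o(K)$. "W.o.p." means with probability at least $1-n^{-A}$ for every fixed $A$ and all large $n$. Define
$$R(z)=\sqrt{z(z-4)}\sim z,\qquad s(z)=\frac1n\sum_j\frac1{z-\lambda_j},\qquad m_0(z)=\frac12\Big(1-\frac{R(z)}z\Big).$$
Here $m_0$ is the Marchenko–Pastur transform. For $0\le t\le4$,
$$t^{3/2}/(6\pi)\le\bar F(4-t)\le t^{3/2}/8.\tag{2}$$
Hence, whenever $N\le n\bar F+K$, integration by parts gives
$$\sum_j(|\lambda_j-4|+t)^{-2}\le Cn/\sqrt t\qquad(t\ge\eta).\tag{3}$$
For $u>4$ we use the coordinate $\tau=\eta/(u-4)$ and the positive measure
$$d\omega=\frac{|du|}{(u-4)R(u)}=\frac{|d\tau|}{\sqrt{\eta(4\tau+\eta)}},\qquad \omega([u,\infty))=\frac12\Big(\frac u{R(u)}-1\Big).$$

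We use four known facts.

**(T1) Rigidity.** Let $N_Z$ count the squared singular values of $Z$. W.o.p., $\|Z\|^2\le4+\eta/4$ and $\sup_x|N_Z(x)-n\bar F(x)|\le L$ (Bloemendal et al., 2014, Theorem 2.10; near zero, Ajanki et al., 2014, Eq. (1.13)).

**(T2) Interlacing.** If $\sigma=1$, then $|N-N_Z|\le r$.

**(T3) Monotonicity.** A density proportional to $\prod_{i<j}(x_i-x_j)\prod_iw(x_i)$ on $\{x_1>x_2>\cdots\}$ is log-supermodular. By the FKG inequality (Karlin & Rinott, 1980), reweighting it by an increasing function makes it stochastically larger. Reweighting by a decreasing function makes it stochastically smaller.

**(T4) Random frames.** For independent Haar $n\times r$ frames $U_1,U_2$ and a fixed complex diagonal matrix $A$,
$$\mathbb E\|U_1^\top AU_1-\tfrac{\operatorname{tr}A}nI\|+\mathbb E\|U_1^\top AU_2\|\le C(\sqrt r\|A\|_F+r\|A\|)/n.$$
Indeed, by the Hanson–Wright inequality on spheres (Adamczak, 2015), each fixed centered quadratic or bilinear form exceeds $C(\sqrt t\|A\|_F+t\|A\|)/n$ with probability at most $4e^{-t}$. A union bound over $\frac14$-nets in $\mathbb R^r$ gives the claim.

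### A.2 Tilted spectra

In A.2–A.4 we assume $\delta\le c_0$ for a small constant $c_0$. Call a positive measure $\nu$ *admissible* if it has mass at most $r$ and compact support in $[4+10\eta,\infty)$. Define
$$a=1+\frac1n\int\omega([u,\infty))\,\nu(du),\qquad V(x)=ax+\frac1n\int\log(u-x)\,\nu(du).$$
Then $0\le a-1\le C\delta\eta$. Let $Q_\nu$ be the law on matrices with density proportional to
$$\exp\Big(-\frac n2\sum_jV(\lambda_j)\Big)\mathbf 1\{\lambda_1\le4+3\eta\}.$$
Its singular vectors are Haar distributed and independent of $\lambda$. The density of $\lambda$ is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\prod_j\lambda_j^{-1/2}e^{-nV(\lambda_j)/2}$ on the truncated chamber.

**Lemma 1 (Location).** *Under $Q_\nu$, uniformly in $\nu$, the following event $\mathcal G$ holds w.o.p.:*
$$\lambda_1\le4+2\eta,\qquad n\bar F(ax)-L\le N(x)\le n\bar F(x)+r+L\quad\text{for all }x.$$

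*Proof.* The law $Q_\nu$ is that of $Z/\sqrt a$, conditioned on an event that holds w.o.p. and then reweighted by an increasing function. So (T1) and (T3) give the lower bound on $N$.

Next condition on $\lambda_1,\dots,\lambda_r$. The other values have the law of the squared singular values of an $(n-r)\times(n-r)$ corner of $Z$, reweighted by the product over $j>r$ of
$$e^{-n(a-1)\lambda_j/2}\,\prod_{i\le r}(\lambda_i-\lambda_j)_+\,\exp\Big(-\frac12\int\log(u-\lambda_j)\,\nu(du)\Big).$$
This factor decreases in $\lambda_j$, because $\lambda_i<u$ and $\nu$ has mass at most $r$. Hence w.o.p. $\lambda_{r+1}\le4+\eta/4$, and the counting function of $(\lambda_j)_{j>r}$ is at most $n\bar F+L$.

Finally condition on such values $(\lambda_j)_{j>r}$. The top $r$ values have a density of the form in (T3). On $[4+\eta,4+3\eta]$ its weight satisfies
$$(\log w)'(x)\le nm_0(x)-\frac n2+\frac{C(r+L)}\eta\le-cn\sqrt\eta .$$
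Conditioning on $\lambda_r\ge4+\eta$ increases them stochastically. Replacing $w$ by $e^{-cn\sqrt\eta\,x}$ on $[4+\eta,\infty)$ increases them again. The resulting law is a shifted Wishart law. Thus $\lambda_1$ is dominated by $4+\eta+\|G\|^2/(2cn\sqrt\eta)$, where $G$ is an $r\times(r+1)$ standard Gaussian matrix. For small $c_0$, $\mathbb P(\|G\|^2>2cK)\le e^{-c'K}$. □

**Lemma 2 (Realization).** *If $\nu$ is a sum of unit atoms, then $Q_\nu$ is within total variation $0.02$ of a mixture of laws of $X+Z/\sqrt a$ with $\operatorname{rank}X\le r$.*

*Proof.* For independent standard Gaussian vectors $\mathbf g,\mathbf h$ and $u>\lambda_1$,
$$\mathbb E\exp(\mathbf g^\top Y\mathbf h/\sqrt u)=\prod_j(1-\lambda_j/u)^{-1/2}.$$
Let $u_\ell$ be the atoms and put $X=(na)^{-1}\sum_\ell\mathbf g_\ell\mathbf h_\ell^\top/\sqrt{u_\ell}$. On its support, the density of $Q_\nu$ is proportional to $e^{-na\|Y\|_F^2/2}\,\mathbb E\,e^{na\langle X,Y\rangle}$. Completing the square gives
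$$Q_\nu=\int P_X(\,\cdot\mid\lambda_1\le4+3\eta)\,\pi(dX),$$
where $P_X$ is the law of $X+Z/\sqrt a$ and $\pi$ is a probability measure on matrices of rank at most $r$.

Put $p_i=P_X(\lambda_1\le4+i\eta)$. Gaussian isoperimetry gives $\Phi^{-1}(p_3)-\Phi^{-1}(p_2)\ge\sqrt n\,\eta/6\ge1/n$, where $\Phi$ is the normal distribution function. Therefore $p_3\le0.99$ implies $p_2/p_3\le e^{-c/n}$. By Lemma 1, $\int(1-p_2/p_3)\,d\pi\le n^{-2}$. So $\pi(p_3\le0.99)=o(1)$, and removing the conditioning costs at most $0.01+o(1)$. □

### A.3 Fluctuations of the tilted spectrum

For smooth $v$ with $v(0)=0$, let $v[x,y]$ be the divided difference, with $v[x,x]=v'(x)$. Put $\partial_v=\sum_jv(\lambda_j)\partial_j$ and $U(x)=\frac12\log x+\frac n2V(x)$. The divergence of this vector field with respect to $Q_\nu$ is
$$\mathcal Dv=\sum_{i\le j}v[\lambda_i,\lambda_j]-\sum_jU'(\lambda_j)v(\lambda_j).$$
If $v$ vanishes near $4+3\eta$, then $\mathbb E[\Psi\,\mathcal Dv]=-\mathbb E[\partial_v\Psi]$ for smooth $\Psi$. For real $v$, differentiation gives
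$$\partial_v\mathcal Dv=\mathcal D(vv')-\sum_{i\le j}v[\lambda_i,\lambda_j]^2-\sum_jU''(\lambda_j)v(\lambda_j)^2 .$$
Take $\Psi=\mathcal Dv$ and use $U''\le0$. For real $v$, and hence for complex $v$, this yields
$$\mathbb E|\mathcal Dv|^2\le\mathbb E\sum_{i\le j}|v[\lambda_i,\lambda_j]|^2.\tag{4}$$

Fix a smooth cutoff $\chi$ that equals $1$ on $[0,4+2\eta]$, vanishes near $4+3\eta$, and has $|\chi'|\le C/\eta$. On $\mathcal G$ we have $\mathcal D(\chi v)=\mathcal Dv$. All error terms in A.3–A.4 are bounded by fixed powers of $n$, so $\mathcal G^c$ contributes negligibly to their expectations.

The deterministic approximation to $s$ is
$$m(z)=\frac12\Big(V'(z)-\frac{R(z)}zM(z)\Big),\qquad M(z)=a-\frac1n\int\frac{u\,\nu(du)}{R(u)(u-z)}.$$
The poles at $z=u$ cancel, so $m$ is analytic off $[0,4]$. The definition of $a$ gives $zm(z)\to1$ at infinity.

Let $\Gamma$ be the circle $|z|=4+4\eta$. On and inside $\Gamma$, for $u\ge4+10\eta$,
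$$|u-z|\ge c(|z-4|+u-4),\qquad M=1+O(\delta),\qquad |M'|\le C\delta/(|z-4|+\eta).\tag{5}$$

**Lemma 3 (Fluctuations).** *With $\Delta=s-m$, we have $\mathbb E\,\mathbf 1_{\mathcal G}\|n\Delta\|_{L^2(\Gamma)}^2\le C/\eta$.*

*Proof.* Define
$$P[s](z)=zs(z)^2-azs(z)+a+\frac1n\int\frac{zs(z)-us(u)}{u-z}\,\nu(du).$$
For $v_z(x)=x/(z-x)$, direct expansion gives
$$n^2P[s](z)=2\mathcal Dv_z-\sum_j\frac{\lambda_j}{(z-\lambda_j)^2},\qquad v_z[x,y]=\frac z{(z-x)(z-y)}.\tag{6}$$
On $\Gamma$ we have $|z-\lambda_j|\ge c(|z-4|+|\lambda_j-4|)$. Applying (4) to $\chi v_z$ and then using (3),
$$\mathbb E\,\mathbf 1_{\mathcal G}|P[s](z)|^2\le C/(n^2|z-4|).\tag{7}$$

The function $P[m]$ is analytic off $[0,4]$ and vanishes at infinity. It also equals
$$\frac{(z-4)M^2-zV'^2}4+a-\frac1n\int\frac{um(u)}{u-z}\,\nu(du),$$
which is analytic near $[0,4]$. Hence $P[m]=0$. With $\phi=z\Delta$, subtraction gives
$$P[s]=(s+m-a)\phi+\frac1n\int\frac{\phi(z)-\phi(u)}{u-z}\,\nu(du).\tag{8}$$

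On $\mathcal G$ and for $z\in\Gamma$,
$$|s(z)|\le s(4+4\eta)\le m_0(4+4\eta)+C(r+L)/(n\eta)\le a/2.$$
Also $a-2m=\sqrt{1-4/z}\,M+O(\delta\sqrt\eta)$, and the square root has argument in $[-\pi/4,\pi/4]$. Thus $\operatorname{Re}(a-s-m)\ge c|z-4|^{1/2}\ge c\sqrt\eta$.

The function $\phi$ is analytic on and outside $\Gamma$ and vanishes at infinity. With norms in $L^2(\Gamma)$, we have $\|(u-\cdot)^{-1}\|\le C\eta^{-1/2}$, so Cauchy's formula gives $|\phi(u)|\le C\eta^{-1/2}\|\phi\|$. The last term of (8) therefore has norm at most $Cr\|\phi\|/(n\eta)$. Consequently
$$\|\phi\|\le C\big\||z-4|^{-1/2}P[s]\big\|+C\delta\|\phi\|.$$
Absorb the last term, and use (7) and $\int_\Gamma|z-4|^{-2}|dz|\le C/\eta$. □

### A.4 Moving the tail while fixing the head

For admissible $\nu_0,\nu_1$, put $\xi(u)=(\nu_1-\nu_0)((-\infty,u])$. Their parameters satisfy $n(a_1-a_0)=\int\xi\,d\omega$. Define
$$D(z)=\frac1n\int\frac{4-z}{u-z}\,\xi\,d\omega,\qquad \|D\|_*=n\sqrt\eta\sup_{4-9\eta\le x\le4+3\eta}\big(|D(x)|+\eta|D'(x)|\big).$$

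**Lemma 4 (Transport).** *The laws of the head under $Q_{\nu_0}$ and $Q_{\nu_1}$ are within total variation $C(\|D\|_*+\delta)+o(1)$. If $\eta\le1/5$ and $\int_0^4pD\,dx=0$, the same holds for the head and the energy jointly.*

*Proof. Step 1 (window).* By (2), on $\mathcal G$ the window $[4-8\eta,\infty)$ contains $\lambda_1,\dots,\lambda_K$. The singular vectors are independent of $\lambda$ and have the same law under both measures. It therefore suffices to compare expectations of a function $0\le\Psi\le1$ of the values in the window.

Let $\nu_t=(1-t)\nu_0+t\nu_1$. Then $V$, $M$ and $m$ are affine in $t$. Writing dots for $t$-derivatives,
$$\frac d{dt}\mathbb E_t\Psi=\operatorname{Cov}_t(\Psi,S),\qquad S=-\frac n2\sum_j\dot V(\lambda_j).$$

*Step 2 (the score is nearly a divergence).* Integration by parts in $u$ gives
$$n\dot M(z)=\int\Big[1-\frac2{u-z}-\frac{u(u-4)}{(u-z)^2}\Big]\xi\,d\omega .$$
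The bracket equals $\frac z{R(z)}\partial_z\big[R(z)\frac{4-z}{u-z}\big]$. Hence $(\dot V-RD)'=2\dot m$ on $\Gamma$. Since $\dot m=O(z^{-2})$, the function $\dot V-RD$ extends to a bounded analytic function outside $\Gamma$.

Write $\oint$ for $(2\pi i)^{-1}\oint_\Gamma dz$, and "const" for nonrandom terms. Since $\Delta=O(z^{-2})$,
$$S=\text{const}-\frac{n^2}2\oint\dot V\Delta=\text{const}-\frac{n^2}2\oint RD\Delta .$$
Take $v=zD/M$, which is analytic on and inside $\Gamma$. By residues,
$$\mathcal Dv=\frac{n^2}2\oint v\,(s^2-V's)+\frac n2\oint(v'-v/z)\,s.$$
Substitute $s=m+\Delta$ and use $v(2m-V')=-RD$. This gives
$$\mathcal Dv=S+\text{const}+\frac{n^2}2\oint v\Delta^2+\frac n2\oint(v'-v/z)\Delta .$$
By (5) and $|\xi|\le r$,
$$|v/z|\le C\delta\eta,\qquad |v'-v/z|\le C\delta\eta/(|z-4|+\eta).$$
Lemma 3 and Cauchy–Schwarz now bound the expected absolute value of each of the last two terms by $C\delta+o(1)$.

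*Step 3 (removing the window).* Let $\chi_1$ be smooth, equal to $1$ on the window and $0$ below $4-9\eta$, with $|\chi_1'|\le C/\eta$. Put $v_1=(1-\chi_1)v$ and $w=\chi\chi_1v$. On $\mathcal G$ we have $\mathcal Dv=\mathcal Dv_1+\mathcal Dw$. Since $|w|+\eta|w'|\le C\|D\|_*/(n\sqrt\eta)$,
$$|w[x,y]|\le\frac{C\|D\|_*\sqrt\eta/n}{(|x-4|+\eta)(|y-4|+\eta)}.$$
By (3) and (4), $\mathbb E|\mathcal Dw|\le C\|D\|_*+o(1)$. Therefore
$$\mathbb E_t|S+\text{const}-\mathcal Dv_1|\le C(\|D\|_*+\delta)+o(1).\tag{9}$$
The flow of $v_1$ preserves the chamber and $\Psi$. Differentiating the corresponding change of variables gives $\operatorname{Cov}_t(\Psi,\mathcal Dv_1)=0$. Integrating over $t$ proves the first claim.

*Step 4 (energy).* Fix a smooth nonzero $v_2\ge0$ supported in $[1,2]$, which lies below $4-9\eta$. Put $\Sigma_i=\sum_jv_i(\lambda_j)$. On $\mathcal G$ we have $\Sigma_2\ge cn$. Let $\iota$ be a fixed smooth function with $\iota(x)=1/x$ for $x\ge1$. The vector field with components
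$$\iota(\Sigma_2)\big(\Sigma_2v_1(\lambda_j)-\Sigma_1v_2(\lambda_j)\big)$$
preserves the chamber, the values in the window, and $\sum_j\lambda_j$. On $\mathcal G$ its divergence is
$$\mathcal Dv_1-\kappa\,\mathcal Dv_2-\partial_{v_2}\kappa,\qquad\kappa=\Sigma_1/\Sigma_2.$$
Here $\mathbb E|\mathcal Dv_2|^2\le Cn^2$ by (4), and $|\partial_{v_2}\kappa|\le C(\delta+|\kappa|)$. Moreover, on $\mathcal G$,
$$\Sigma_1=n\oint vm+n\oint v\Delta-\sum_jw(\lambda_j).$$
The first term equals $-\frac n2\oint RD$, a multiple of $\int pD=0$. The second has $L^2$ norm at most $C\delta$ by Lemma 3. The third has at most $CK$ nonzero summands, so it is at most $C\|D\|_*$ in absolute value. Thus (9) holds with the new divergence in place of $\mathcal Dv_1$, and $\Psi$ may also depend on the energy. □

### A.5 Proof of Theorem 1

*Step 1 (reductions).* If $r>c_0K$, replace $r$ by $\lfloor c_0K\rfloor$. This changes both rates by constant factors. For the energy bound we may assume $\eta\le1/5$. Otherwise it follows from the head bound with $K=n$, which then has the same order.

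*Step 2 (a kernel with vanishing moments).* Fix a small $\tau_0\le1/100$ and write $\tau=\tau_0\sin^2(\vartheta/2)$ for $\vartheta\in[0,\pi]$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Set
$$\mathcal K_k(\vartheta)=\frac1\pi\sum_{j\in\mathbb Z}\chi_0(j/k)e^{ij\vartheta},\qquad G_k=(1-\cos4k\vartheta)\,\mathcal K_k.$$
Summation by parts gives $|\mathcal K_k^{(i)}|\le Ck^{1+i}(1+k\vartheta)^{-4}$ for $i=0,1$. For $j\ge0$,
$$\int_0^\pi G_k\cos j\vartheta\,d\vartheta=\chi_0(j/k)-\tfrac12\chi_0(j/k-4).\tag{10}$$
This equals $1$ for $j\le k$. So integration against $G_k$ evaluates cosine polynomials of degree at most $k$ at $\vartheta=0$.

For the head bound, take $k=\lceil\log(er)\rceil$ and $G=G_k$.

For the energy bound, take $k=\lceil\log(er)+2/\sqrt\eta\rceil$ and define
$$T=\int_0^4p(x)\frac{4-x}{u-x}\,dx=1-\int_0^4\frac{\eta\,p(x)\,dx}{\eta+(4-x)\tau}.$$
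As a function of $\vartheta$, the last integrand is a positive multiple of $1/(\cosh y-\cos\vartheta)$ with $\cosh y\ge1+\eta$, so $y\ge\sqrt\eta$. Its Fourier coefficients are proportional to $e^{-y|j|}$. Hence
$$T=\sum_{j\ge1}t_j(1-\cos j\vartheta),\qquad 0<t_{j+1}\le e^{-\sqrt\eta}\,t_j.$$
By (10), $I_k=\int TG_k\,d\vartheta$ lies between $\sum_{j\ge2k}t_j$ and $\frac32\sum_{j\ge k}t_j$. Thus $0<I_{3k}\le\frac32e^{-k\sqrt\eta}I_k\le I_k/2$. Take
$$G=\frac{I_kG_{3k}-I_{3k}G_k}{I_k-I_{3k}}.$$
Its two coefficients are at most $2$ in absolute value, and $\int TG\,d\vartheta=0$.

In both cases,
$$\int G\,d\vartheta=1,\qquad\int|G|\,d\vartheta\le C,\qquad\int\tau^jG\,d\vartheta=0\quad(1\le j\le k).$$

*Step 3 (two sets of atoms).* Define $\xi_*$ by $\xi_*\,d\omega=hG\,d\vartheta$, that is,
$$\xi_*=\frac{2h}{\tau_0}\sqrt{\eta(4\tau+\eta)}\,\frac{G}{\sin\vartheta},$$
with $\xi_*=0$ for $\tau>\tau_0$. The function
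$$\frac{1-\cos4k\vartheta}{\sin\vartheta}=2\sum_{j=1}^{2k}\sin(2j-1)\vartheta$$
is $O(k)$, has derivative $O(k^2)$, and vanishes at $\pi$. Also $\sqrt{4\tau+\eta}$ is at most $\vartheta+\sqrt\eta$ and is $1$-Lipschitz in $\vartheta$. So $\xi_*$ is continuous, with total variation at most $C_1h\tau_0^{-1}(k\sqrt\eta+k^2\eta)$, where $C_1\ge1$.

Choose $h$ to make this bound equal to $r/2$. Then $h\sqrt\eta\le r$. For fixed $\tau_0$, $h/n$ has order $\varepsilon_{\rm H}$ in the head case and $\varepsilon_{\rm E}$ in the energy case.

On $u\ge4+\eta/\tau_0$, write $\xi_*=F_1-F_0$, where each $F_i$ is continuous, strictly increasing, starts at $0$, and is at most $r$. For an offset $y\in[0,1)$, let $\nu_i$ have distribution function $\lfloor F_i+y\rfloor$. These are admissible sums of unit atoms, and $|\xi-\xi_*|\le1$.

The average of $\xi$ over $y$ is $\xi_*$. In the energy case, $\int T\xi\,d\omega$ is therefore a continuous function of $y$ with mean zero. Choose $y$ where it vanishes, so that $\int pD=0$. In the head case take $y=0$.

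*Step 4 (the heads are close).* For $x=4-\eta\zeta$ with $|\zeta|\le9$, we have $(4-x)/(u-x)=\zeta\tau/(1+\zeta\tau)$. Expand in $\tau$, and use $\omega\{\tau\le\tau_0\}\le\eta^{-1/2}$ for the rounding error:
$$\|D\|_*\le\sqrt\eta\sum_{j\ge1}18^j\Big|\int\tau^j\xi\,d\omega\Big|\le C\tau_0+Cr(18\tau_0)^{k+1}\le C\tau_0 .$$
These constants do not depend on $\tau_0$. Fix $\tau_0$ and $c_0$ so that the bound in Lemma 4 is below $0.1$. By Lemma 2 there are two mixtures in the model, with $\sigma^{-2}=a_0$ and $\sigma^{-2}=a_1$, whose observations are within total variation $0.14$.

*Step 5 (the edges are far apart).* We have
$$n(a_1-a_0)=h+\int(\xi-\xi_*)\,d\omega.$$
In the head case the last integral is at most $\eta^{-1/2}$ in absolute value, while $h\ge c\eta^{-1/2}r/\log^2(er)$.

In the energy case it equals $\int(1-T)(\xi-\xi_*)\,d\omega$. This is $O(1)$, because $0\le1-T\le\min\{1,u-4\}$. Here $h\ge cr/\log^2(er)$.

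So $a_1-a_0\ge h/(2n)$ once $r$ exceeds a constant $r_0$. Le Cam's two-point argument proves the theorem for $r\ge r_0$.

*Step 6 (bounded rank).* For $r<r_0$ take $X=0$. Then $\varepsilon_{\rm E}\asymp1/n$, and the laws of $Z$ and $(1+c_1/n)Z$ have Kullback–Leibler divergence $O(c_1^2)$.

For $\varepsilon_{\rm H}\asymp1/(n\sqrt\eta)$, use the path $Z/\sqrt{a_t}$ with $a_t=1+tc_1/(n\sqrt\eta)$. The event $\mathcal G$ holds w.o.p. by (T1). The field $v(x)=\dot ax/a_t$ satisfies $\mathcal Dv=S+\text{const}$ exactly. Steps 1 and 3 of Lemma 4 then bound the distance between the heads by $Cc_1+o(1)$. A small $c_1$ completes both cases. □

### A.6 The effect of signal on the head

From now on $r\le K^{1-\alpha}$, and by scale equivariance $\sigma=1$. Let $\theta_\ell$ be the nonzero squared singular values of $X$. For $x=2+2\cos\psi$ with $0<\psi<\pi$, put
$$\phi_\theta(x)=\frac1\pi\arg(1-\theta e^{-i\psi})=p(x)\int_0^\theta\frac{dt/t}{2+t+t^{-1}-x},\tag{11}$$
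and let $H=N-n\bar F-\sum_\ell\phi_{\theta_\ell}$. Set $I=[4-3\eta,4-\eta/2]$ and $\beta=\alpha^2/2$.

**Lemma 5 (Linear response).** *With probability at least $0.995$, simultaneously for all $C^2$ functions $F$ supported in $I$,*
$$\Big|\int FH\,dx\Big|\le C(1+rn^{-\beta})\,\eta^3\|F''\|_\infty .$$

*Proof.* Let $g(z)=\sqrt z\,m_0(z)$. Then $g^2=zm_0-1$ has boundary value $e^{-i\psi}$. On $I\times(0,\eta]$, both $|\operatorname{Im}m_0|$ and $|\operatorname{Im}g|$ are at least $c\sqrt\eta$.

Extend $H$ to the upper half-plane as the bounded harmonic function $H_0+H_1$. Here $H_0$ is the Poisson extension of $N_Z-n\bar F$, and
$$\pi H_1(z)=\sum_j\arg(z-\lambda_j)-\sum_j\arg(z-\lambda_j(Z))-\sum_\ell\arg(1-\theta_\ell g^2).$$
All expectations below are restricted to the event in (T1). We show that
$$\mathbb E|H(x+iy)|\le C(1+rn^{-\beta})\,\eta/y\qquad(x\in I,\ 0<y\le\eta).\tag{12}$$

*Step 1 (noise).* Let $s$ now be the transform for $Z$. Follow the three segments from $4+\eta$ through $4+\eta+i\eta$ and $x+i\eta$ to $x+iy$. Let $d$ be the distance from the current point $z$ to $[0,4+\eta/2]$.

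Apply (4) and (6) with $\nu=0$, cutting $v_z$ off between $4+\eta/4$ and $4+\eta/2$. Both hold equally without the truncation of the law. With (3) they give
$$\mathbb E|z(s+m_0-1)(s-m_0)|\le C(\eta/d)^2/(n\sqrt\eta).$$
Along the path, $|s+m_0-1|\ge c\sqrt\eta$. On the first two segments this follows from $|2m_0-1|\ge c\sqrt\eta$ and $|s-m_0|\le CL/(n\eta)$. On the third it holds because $\operatorname{Im}s$ and $\operatorname{Im}m_0$ have the same sign.

Thus $\mathbb E\,n|s-m_0|\le C\eta/d^2$. Since $\pi H_0$ is the imaginary part of the integral of $n(s-m_0)$ along the path, $\mathbb E|H_0|\le C\eta/y$.

*Step 2 (signal).* Write $\tilde Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. Similarly write $\tilde X=O\Theta O^\top$, where $O$ is block diagonal with the two singular frames of $X$ as blocks. The symmetric matrix $\Theta$ has eigenvalues $\pm\sqrt{\theta_\ell}$. Put
$$W=O^\top(\sqrt z-\tilde Z)^{-1}O-gI .$$
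The determinant identity for low-rank perturbations gives
$$\pi H_1=-\operatorname{Im}\int_0^1\operatorname{tr}\big[(\Theta^{-1}-g-tW)^{-1}W\big]\,dt.$$
There is no ambiguity of branch. The inverted matrices have positive definite imaginary part, so both sides are continuous in $z$, and both vanish at $i\infty$.

If $\|W\|\le|\operatorname{Im}g|/2$, this gives $|H_1|\le Cr\|W\|/\sqrt\eta$. Otherwise the same bound follows from $|H_1|\le2r$, which holds by (T2).

In the singular bases of $Z$, the two frames of $X$ are independent and Haar. The resolvent blocks are diagonal, with entries $\sqrt z/(z-\lambda_j(Z))$ or $\sqrt{\lambda_j(Z)}/(z-\lambda_j(Z))$. Their operator norms are at most $C/y$. By (3), their Frobenius norms are at most $C(\eta/y)\sqrt n\,\eta^{-1/4}$. Also $|s-m_0|\le CL/(ny)$. So (T4) gives
$$\mathbb E\|W\|\le C\sqrt\eta\,(\eta/y)(\sqrt\delta+L/K)\le C\sqrt\eta\,(\eta/y)\,n^{-\beta}.$$
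This proves (12).

*Step 3 (boundary values).* Apply Green's formula to $H$ and $y\,\chi_0(2y/\eta)F(x)$, with $\chi_0$ as in A.5. The Laplacian of the latter function is $O(y\|F''\|_\infty)$. Hence
$$\Big|\int FH\,dx\Big|\le C\|F''\|_\infty\iint_{I\times(0,\eta)}y\,|H|\,dx\,dy.$$
The double integral does not depend on $F$. Apply (12) and Markov's inequality. □

### A.7 Proof of Theorem 2

*Step 1 (the weight).* The polynomial $\sum_jA_jy^j$ is bounded by $1$ on $[0,1]$, so $|A_j|\le C^k$. Cauchy's estimates for the polynomial defining $B$ give $\|\varphi\|_{C^2}\le C^k$. Therefore
$$\int|f|\le C^k\eta^{-1/2},\qquad\|f''\|_\infty\le C^k\eta^{-7/2}.$$

Let $q(\tau)=\sum_jA_j(1+\tau)^{-j-1}$. Substituting $\tau=\tan^2(\vartheta/2)$ shows that $q(0)=1$ and
$$0\le q(\tau)\le\frac1{1+\tau}\min\Big\{1,\frac{(1+\tau)^2}{k^4\tau^2}\Big\}.$$
Since $\partial_\zeta^j[\zeta^j/(1+\zeta\tau)]=j!\,(1+\zeta\tau)^{-j-1}$, integration by parts gives
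$$\bar q(\tau):=\int\frac{\varphi(\zeta)\,d\zeta}{1+\zeta\tau}=\int B(\zeta)\,q(\zeta\tau)\,d\zeta .$$
In particular $\int fp=\bar q(0)=1$, and $\bar q$ obeys the bounds on $q$ up to a constant.

In (11), substitute $u=2+t+t^{-1}$. This map is at most two-to-one, and $|dt/t|=|du|/R(u)$. Hence, for every $\theta>0$,
$$0\le\int f\phi_\theta\,dx\le2\int\bar q\,d\omega\le C\min\Big\{\frac1{k\sqrt\eta},\frac1{k^2\eta}\Big\}\le\frac C{\rho(1+\rho)}.\tag{13}$$
For the first term of the minimum, use $d\omega\le d\tau/\sqrt{\eta\tau}$. For the second, use $d\omega\le d\tau/\eta$ on $\tau\le1$ instead.

*Step 2 (the correction).* Put $t=\tilde\sigma^2$. By (T1) and (T2), w.o.p.
$$|t-1|\le C\eta(r+L)/K=o(\eta).$$
For $x$ in the support of $f$ we then have $tx\in I$, and $N(tx)<K$ by (2).

On $I$ we have $|\bar F''|\le C/\sqrt\eta$ and $|\phi_\theta'|\le C/\sin^2\psi\le C/\eta$, uniformly in $\theta$. Substitute $N=n\bar F+\sum_\ell\phi_{\theta_\ell}+H$. Taylor's formula, (13) and Lemma 5 give
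$$\int f(x)\Big[\frac{N(tx)}n-\bar F(x)\Big]dx=1-t+O(\varepsilon_{\rm H})+O\Big(\frac{C^k}{n\sqrt\eta}\Big[\frac{(r+L)^2}K+1+rn^{-\beta}\Big]\Big).$$
The last bracket is $O(r^{1-\beta})$. Choose $c_\alpha$ so that $C^k=O(r^{\beta/2})$. The last term is then $O(\varepsilon_{\rm H})$, because $\rho(1+\rho)\le2\sqrt\eta\log^2(er)$. The same estimate gives $(t-1)^2=O(\varepsilon_{\rm H})$. Hence
$$\hat\sigma^2=t(2-t)+O(\varepsilon_{\rm H})=1+O(\varepsilon_{\rm H}).$$

*Step 3 (energy).* If $\rho>1$, then $\varepsilon_{\rm H}\le2\varepsilon_{\rm E}$. If $\rho\le1$, interlacing gives
$$\|Z\|_F^2-2r\|Z\|^2\le\sum_{j>r}\lambda_j\le\|Z\|_F^2.$$
Since $\|Z\|_F^2$ has mean $n$ and variance $2$, the error is $O(r/n)=O(\varepsilon_{\rm E})$ with probability at least $0.99$. □

### A.8 Proof of Theorem 3

Here $L=o(r)$ and $\delta=o(1)$. Work on the event in (T1).

*Upper bound.* Suppose the current edge is $2+O(\delta)$. By (T2), the exclusion count satisfies $r'\le r$, and $\lambda_j\le5$ for $j>r'$. The $\ell^1$ distance between two ordered sequences equals the $L^1$ distance between their counting functions. Hence $\sum_{j>r'}|\lambda_j-\gamma_{j-r'}|\le Cr$.

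The denominator of the regression is at least $cK$. So the next edge is $2+O(\delta)$, with a constant that does not depend on the iteration. Induction proves the first claim.

*Lower bound.* Let $X$ have $r$ singular values equal to $\sqrt\theta=1/g(2.02^2)$. For real $\sqrt z>\|Z\|$, the count $N(z)$ equals the number of eigenvalues of $(g+W)^{1/2}\Theta(g+W)^{1/2}$ that exceed $1$. At $\sqrt z=2.01$ and $\sqrt z=2.03$, (T1) and (T4) give $\|W\|\to0$ in probability.

Since $g$ decreases on $(4,\infty)$, with probability $1-o(1)$ exactly $r$ singular values of $Y$ exceed $2.01$, and none exceeds $2.03$. The exclusion count therefore stays at $0$. It remains to show that
$$\sum_{j=6}^{K_b}\gamma_j(\lambda_j-\gamma_j)\ge cr.$$

The indices $j\le r$ contribute at least $cr$. For the others, $\lambda_j\ge\gamma_{j+3r}$. By telescoping they contribute at least $-12r(4-\gamma_K)\ge-Cr\eta$. This settles the case where $\eta$ is below a small constant.

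Otherwise $K\ge cn$. Let $\mathbf u_j$ be the left singular vectors of $Z$. The weights $\gamma_j$ decrease, so Ky Fan's principle, followed by (T1) and (T4), gives
$$\sum_{j\le K_b}\gamma_j\lambda_j\ge\sum_{j\le K_b}\gamma_j\|Y^\top\mathbf u_j\|^2=\sum_{j\le K_b}\gamma_j^2+\frac{\theta r}n\sum_{j\le K_b}\gamma_j+o_{\mathbb P}(r).$$
The middle term is at least $cr$, and removing the first five indices costs $O(1)$. □
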